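# One Tessarine Neuron per Layer Suffices for Universal Approximation, but One Quaternion Neuron Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Tessarine-valued and quaternion-valued neural networks are both universal approximators when their width is unrestricted. In this paper, we show that narrow networks tell the two algebras apart. Deep networks with a single tessarine neuron per layer and the split ReLU activation approximate every function of a tessarine variable in the $L^p$ norm. The corresponding quaternion-valued networks cannot even approximate the absolute value. More generally, we determine the minimum universal width for a family of algebras containing all non-degenerate Clifford algebras. With $n$ inputs and $m$ outputs, it is $\max\{n,m\}$ if the algebra has zero divisors and $\max\{n,m,2\}$ otherwise.*

## 1. Introduction

Single hidden layer networks with split activation functions are universal approximators over the quaternions [Arena et al. 1997]. Carniello, Vital, and Valle proved the same for the tessarines [Carniello et al. 2021]. They noted that some nonzero tessarines are not invertible, but suggested that commutativity might give tessarines an advantage. Later work extended the theorem to all non-degenerate hypercomplex algebras [Vital et al. 2022, Valle et al. 2024]. These results give the same conclusion for both algebras. Is there, then, an architecture that is universal over the tessarines but not over the quaternions?

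We answer this question using deep networks of small width. Real-valued ReLU networks whose width equals the input dimension are not universal in the uniform norm [Hanin and Sellke 2017]. In the $L^p$ norms, which include the root mean squared error, less width is needed. Following [Park et al. 2021] and [Cai 2023], Kim, Min, and Park found the exact minimum on compact domains [Kim et al. 2024]. For complex-valued networks with $n$ inputs and $m$ outputs, [Geuchen et al. 2023] obtained uniform approximation at width $2n+2m+5$ for general activations, and at width $n+m+3$ for a subclass.

The proof in [Carniello et al. 2021] spends one tessarine neuron on each real neuron. Combined with [Kim et al. 2024], it gives width $4\max\{n,m\}$, and it gives the same bound for quaternions. We show that the exact value for tessarines is $\max\{n,m\}$. In particular, chains of single neurons $t\mapsto\mathtt{ReLU}(yt+\theta)$ are universal, although each layer has only four of the sixteen weights of a real layer of the same size. Chains of quaternion neurons are not universal. Neither are chains of complex neurons, so the advantage comes from zero divisors rather than commutativity. To our knowledge, both the positive and the negative results are new.

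The division of a network into an encoder and a decoder comes from [Park et al. 2021]. The use of narrow ReLU layers as projections that cut pieces off the domain comes from [Kim et al. 2024]. There, the direction of each projection can be chosen freely. In a chain of tessarine neurons, the cutting hyperplane determines the direction, and a different encoder is needed.

Section 2 introduces the algebras, and Section 3 describes the maps computed by narrow networks. Section 4 proves the approximation theorem. Section 5 treats the quaternions and derives the minimum width. An example and concluding remarks follow in Sections 6 and 7.

## 2. Tessarines and Related Algebras

The tessarines $\mathbb T$ are the numbers $t=t_0+t_1\boldsymbol i+t_2\boldsymbol j+t_3\boldsymbol k$, with the commutative and associative product determined by

$$\boldsymbol i^2=-1,\qquad \boldsymbol j^2=1,\qquad \boldsymbol i\boldsymbol j=\boldsymbol k .$$

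They have zero divisors, since $(1+\boldsymbol j)(1-\boldsymbol j)=0$. The quaternions $\mathbb H$ satisfy $|pq|=|p||q|$ and have none. Both belong to the following family.

**Definition 1.** *A signed algebra is an associative real algebra $\mathbb A$ with a basis $\{e_g\}$, indexed by a group $(\mathbb Z/2\mathbb Z)^r$, such that $e_0=1$ and $e_ge_h=\pm e_{g+h}$. A basis element $e_g\neq1$ with $e_g^2=1$ is called a hyperbolic unit.*

Other examples are the hyperbolic numbers, the multicomplex numbers, and the non-degenerate Clifford algebras. We write $d=\dim\mathbb A$ and use the basis to identify $\mathbb A$ with the Euclidean space $\mathbb R^d$.

**Lemma 1.** *A signed algebra with a hyperbolic unit has zero divisors. A signed algebra without one is $\mathbb R$, $\mathbb C$, or $\mathbb H$, with its usual basis up to signs.*

*Proof.* A hyperbolic unit $e$ gives $(1+e)(1-e)=0$. Suppose that all basis elements other than $1$ square to $-1$. Two distinct ones either commute or anticommute. If they commuted, their product would square to $1$, so they anticommute. If $g,h,l$ were independent in the group, then $e_l$ would commute with $e_ge_h$, a contradiction. Hence $r\le2$, and the multiplication table is that of $\mathbb R$, $\mathbb C$, or $\mathbb H$. □

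## 3. Basic Concepts on Narrow Networks

Let $\sigma$ be the split ReLU, which applies $s\mapsto\max\{0,s\}$ to every real coordinate. Fix $1\le p<\infty$ and a compact set $K\subset\mathbb A^n$ with nonempty interior, equipped with Lebesgue measure.

**Definition 2.** *An $\mathbb A$-valued network of width $W$ is a map $\mathcal N:\mathbb A^n\to\mathbb A^m$ of the form*

$$\mathcal N=F_L\circ\sigma\circ F_{L-1}\circ\cdots\circ\sigma\circ F_0,\qquad F_l(\boldsymbol x)=Y_l\boldsymbol x+\boldsymbol\theta_l, \tag{1}$$

*where the entries of $Y_l$ and $\boldsymbol\theta_l$ belong to $\mathbb A$ and every hidden layer is $\mathbb A^W$. The depth $L$ is arbitrary. We denote by $w_{\mathbb A}(n,m)$ the least $W$ for which these networks are dense in $L^p(K,\mathbb A^m)$.*

We recall the real case for comparison. Our proofs do not depend on it.

**Theorem 1** ([Kim et al. 2024])**.** *For $K=[0,1]^n$, one has $w_{\mathbb R}(n,m)=\max\{n,m,2\}$.*

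Our constructions use the following maps of the plane. Given $\varsigma=\pm1$ and real numbers $\alpha,\beta,b$ with $\alpha^2\ne\varsigma\beta^2$, a *cut of type $\varsigma$* is the map

$$(u,v)\mapsto(u,v)+\frac{\max\{0,\,b-\alpha u-\beta v\}}{\alpha^2-\varsigma\beta^2}\,(\alpha,-\varsigma\beta). \tag{2}$$

It fixes the half-plane $\alpha u+\beta v\ge b$ and moves every other point onto its boundary. Composing the cuts for two opposite half-planes projects the whole plane onto a line.

Cuts of type $-1$ move points perpendicularly to the boundary. Cuts of type $+1$, called *hyperbolic cuts*, move them orthogonally with respect to the form

$$Q\big((u,v),(u',v')\big)=uu'-vv' .$$

Thus, there is a hyperbolic cut for each half-plane whose boundary direction $a$ satisfies $Q(a,a)\neq0$. Outside the half-plane, its linear part is

$$z\mapsto\frac{Q(z,a)}{Q(a,a)}\,a. \tag{3}$$

We denote by $\Lambda$ the set of finite compositions of hyperbolic cuts and translations. The line $v=0$ is called the *axis* and is identified with $\mathbb R$.

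Call a map $\mathbb A^W\to\mathbb A^W$ *realizable* if, on each compact set, it coincides with some network of width $W$. Realizable maps are continuous, include the translations, and are closed under composition.

**Lemma 2.** *For any two real coordinates of $\mathbb A^W$, there is a sign $\varsigma$ such that every cut of type $\varsigma$ in these coordinates, with all other coordinates left unchanged, is realizable. If $W\ge2$ or $\mathbb A$ has a hyperbolic unit, then $\varsigma=+1$ for some pair containing the real part of the first neuron.*

*Proof.* Let $\tau$ replace one real coordinate $x_l$ by $\max\{x_l,b\}$. On a compact set, $\tau(\boldsymbol x)=\sigma(\boldsymbol x+\boldsymbol\theta)-\boldsymbol\theta$, where $\theta_l=-b$ and the other coordinates of $\boldsymbol\theta$ are large. Hence, for each invertible matrix $Y$ over $\mathbb A$, the map

$$Y^{-1}\tau(Y\boldsymbol x)=\boldsymbol x+\max\{0,\,b-(Y\boldsymbol x)_l\}\,Y^{-1}\boldsymbol e_l \tag{4}$$

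is realizable, where $\boldsymbol e_l$ is the $l$th real coordinate vector.

Suppose first that $u$ and $v$ are the coefficients of $e_g$ and $e_h$ in the same neuron. Put $e=e_ge_h^{-1}$ and $\varsigma=e^2$, so that $ee_h=e_g$ and $ee_g=\varsigma e_h$. Let $Y$ multiply this neuron by $\alpha+\beta e$. The coefficient of $e_g$ becomes $\alpha u+\beta v$, and

$$(\alpha+\beta e)^{-1}e_g=\frac{\alpha e_g-\varsigma\beta e_h}{\alpha^2-\varsigma\beta^2}.$$

Therefore, (4) equals (2). If $e_g=1$ and $e_h$ is a hyperbolic unit, then $\varsigma=+1$.

If $u$ and $v$ belong to different neurons, let $Y$ first multiply these neurons by the units that turn $u$ and $v$ into real parts, and then apply the real matrix $\left(\begin{smallmatrix}\alpha&\beta\\ \beta&\alpha\end{smallmatrix}\right)$ to them. Now (4) equals (2) with $\varsigma=+1$. □

## 4. Universal Approximation Theorem for Narrow Tessarine-Valued Networks

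The main step is to store two real numbers in one using only hyperbolic cuts. The cuts below change the height of a point so that, from a certain position on, its binary expansion contains no two consecutive ones. That position records the horizontal coordinate.

**Lemma 3.** *Given a bounded measurable set $E\subset\mathbb R^2$ and $\epsilon>0$, there exist a map $\Psi\in\Lambda$ with values in the axis and a Borel map $\Gamma:\mathbb R\to\mathbb R^2$ such that $|\Gamma(\Psi(z))-z|<\epsilon$ for all $z\in E$ outside a set of measure less than $\epsilon$.*

*Proof.* We use the coordinates $x=u+v$ and $y=u-v$, and call $y$ the height. The class $\Lambda$ is invariant under conjugation by translations and dilations, so we may assume that $E=(0,1]^2$ in these coordinates.

Let $\ell(y)$ be an affine function with slope $\beta>0$. The *cut along $\ell$* is the hyperbolic cut that fixes $\{x\ge\ell(y)\}$. It preserves $x+\beta y$, never decreases $x$, and never increases $y$. If it moves $(x,y)$, the new height $y'$ satisfies, for every $c$,

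$$y'-c=\frac12\left((y-c)+\frac{x-\ell(c)}{\beta}\right). \tag{5}$$

*The sequence of cuts.* Fix a large integer $N$ and put $\delta=4/N$. To each dyadic interval $I=(c,c+2^{-k}]\subseteq(0,1]$ of level $0\le k\le N$, with $c=0.\omega_1\ldots\omega_k$ in binary, assign the function

$$\ell_I(y)=\delta(\omega_1+\cdots+\omega_k)+2^{k+1}\delta\,(y-c). \tag{6}$$

If $J$ is either half of $I$, then $\ell_J$ agrees with $\ell_I$ at the lower endpoint of $J$ and has twice its slope. For an interval of level $N$, define also the *terminal* function $\ell_I^*(y)=\ell_I(c)+R(y-c)$. The slope $R>2^{N+1}\delta$ is the same for all these intervals and will be chosen last.

The procedure $P(I)$ begins by cutting along $\ell_I$. If $k<N$, it then runs $P$ on the upper half of $I$ and afterwards on the lower half. If $k=N$, it instead cuts along $\ell_I^*$. Let $\Phi\in\Lambda$ be the composition of all cuts made by $P((0,1])$.

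*The path of a point.* Given $z=(x,y)\in E$, put $I_0=(0,1]$ and let $z_0$ be the image of $z$ under the cut along $\ell_{I_0}$. Recursively, let $I_k=(c_k,c_k+2^{-k}]$ be the half of $I_{k-1}$ containing the height of $z_{k-1}$. Let $z_k=(x_k,y_k)$ be the image of $z_{k-1}$ under the cut along $\ell_{I_k}$.

This is well defined because $y_k\in I_k$. Indeed, for $k\geq1$,

$$x_{k-1}\ge\ell_{I_{k-1}}(y_{k-1})>\ell_{I_{k-1}}(c_k)=\ell_{I_k}(c_k),$$

so (5) gives $c_k<y_k\le y_{k-1}$. For $k=0$, the same argument applies with $x>0$.

We claim that $z_0,\ldots,z_N$ is the actual path of $z$ during the procedure. Other cuts occur between those for $I_{k-1}$ and $I_k$ only when $I_k$ is the lower half, and they are the cuts of $P(J)$ for the upper half $J$. Each of their lines is obtained from $\ell_{I_{k-1}}$ by repeatedly increasing the slope about a point of height at least $\inf J$. Since $y_{k-1}\le\inf J$, each such function $\ell$ satisfies

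$$\ell(y_{k-1})\le\ell_{I_{k-1}}(y_{k-1})\le x_{k-1}.$$

These cuts therefore fix $z_{k-1}$, proving the claim.

Next comes the terminal cut of $I_N$. The point $z_N$ does not depend on $R$, and $y_N>c_N$. For large $R$, this cut moves $z_N$ to the abscissa $(x_N+\ell^*_{I_N}(y_N))/2$, which tends to infinity with $R$. The point thus enters the region

$$\{x\ge\max\nolimits_I\ell_I(1),\ \ y\le1\}.$$

Non-terminal cuts fix this region pointwise. Terminal cuts map it into itself and preserve $\lambda(x,y)=y+x/R$. Consequently, for all sufficiently large $R$, depending on $z$,

$$\lambda(\Phi(z))=y_N+x_N/R. \tag{7}$$

*The digits of $y_N$.* Let $\omega_1,\ldots,\omega_N$ be the digits of $I_N$. Put $s_k=\omega_1+\cdots+\omega_k$ and $\eta_k=2^k(y_k-c_k)\in(0,1]$. Then $\omega_{k+1}=1$ exactly when $\eta_k>1/2$.

Let $\kappa$ be the first level at which the point is moved, if there is one. For $k>\kappa$, the point $z_{k-1}$ lies on the line of $I_{k-1}$. It is therefore moved onto the line of $I_k$, and (5) becomes

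$$\eta_k=\tfrac34\,(2\eta_{k-1}-\omega_k). \tag{8}$$

Thus $\eta_k\le3/4$ for $k\ge\kappa+1$. If $k\ge\kappa+2$ and $\omega_k=1$, then $\eta_k\le3/8$, so the next digit is $0$. Let $\rho$ be the largest index with $\omega_{\rho-1}=\omega_\rho=1$, or $\rho=0$ if there is none. We have shown that $\rho\le\kappa+2$.

Put $q=\lceil\sqrt N\rceil$. Call $y$ *typical* if its first $N$ binary digits contain at least $N/4$ ones and every block of $q$ consecutive digits among them contains $11$. The measure of the typical heights tends to $1$ as $N\to\infty$. This follows from the law of large numbers and the bound $N(3/4)^{\lfloor q/2\rfloor}$ on the probability of a block without $11$.

Suppose that $y$ is typical. Then $\kappa$ exists, since otherwise $x\ge\ell_{I_N}(y)>\delta N/4=1$. The digits $\omega_1,\ldots,\omega_\kappa$ are those of $y$, so $\rho\ge\kappa-q$. Hence $|s_\rho-s_\kappa|\le q$. By (6) and the definition of $\kappa$, we also have $\delta(s_\kappa-1)<x<\delta(s_\kappa+2)$. Since $\kappa\ge s_\kappa$, it follows that

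$$|x-\delta s_\rho|\le\frac{4(q+2)}N\qquad\text{and}\qquad|y-c_N|\le2^{-\kappa}\le2^{\,2-Nx/4}. \tag{9}$$

*Decoding.* The pair $(\delta s_\rho,c_N)$ depends only on the interval $I_N$. Let $\Gamma_0$ be the step function taking this value on each interval of level $N$, and zero elsewhere. By (9), $\Gamma_0(y_N)\to z$ in measure as $N\to\infty$.

Now fix $N$. By (5) and (8), $E$ splits into finitely many pieces on which $y_N$ is an affine function of $(x,y)$ with a positive coefficient of $y$. Thus $y_N$ lies in the interior of $I_N$ for almost every $z$. For such $z$, (7) gives $\Gamma_0(\lambda(\Phi(z)))=\Gamma_0(y_N)$ once $R$ is large. Choosing first $N$ and then $R$, we make $\Gamma_0\circ\lambda\circ\Phi$ as close in measure to the identity as required.

Finally, let $\Psi$ be $\Phi$ followed by the hyperbolic projections onto the line $x=Ry$ and onto the axis. Then $\Psi=\frac{R+1}{4}\lambda\circ\Phi$, and a rescaling of the argument of $\Gamma_0$ gives $\Gamma$. □

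The next lemma turns a single real number into two prescribed outputs.

**Lemma 4.** *Let $\mu$ be a finite Borel measure on the axis. Every Borel map $g:\mathbb R\to\mathbb R^2$ is a limit in $\mu$-measure of restrictions of maps in $\Lambda$.*

*Proof.* We first show that $\Lambda$ realizes every increasing piecewise linear bijection of the axis with finitely many breakpoints. Cut along a line through $(s_0,0)$ with direction $(1,\gamma)$, where $\gamma\neq0,\pm1$, and project back onto the axis. By (3), this fixes one side of $s_0$, which we may choose, and dilates the other by $1/(1-\gamma^2)$. This factor can be any number greater than $1$.

Projecting the whole axis in the same way, with $|\gamma|>1$, gives every negative dilation. Two of these give every positive dilation. Together with translations, we obtain all increasing piecewise linear bijections with one breakpoint, and their compositions give the rest.

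We next wind the axis into a square spiral. Put $a_1=(2,1)$, $a_2=(-1,2)$, and $a_{k+2}=-a_k$. Consecutive vectors are perpendicular and satisfy

$$\frac{Q(a_k,a_{k+1})}{Q(a_{k+1},a_{k+1})}=\frac43 .$$

Given $\epsilon>0$, consider the polygonal path with vertices $p_0=0$ and $p_k=p_{k-1}+\epsilon\lceil k/2\rceil a_k$. It visits every point of the lattice $\epsilon\mathbb Za_1+\epsilon\mathbb Za_2$, so it passes within $2\epsilon$ of every point of the plane. Its first coordinate takes each real value arbitrarily late along the path.

The hyperbolic projection onto $\mathbb Ra_1$ maps the positive half-axis onto the ray with direction $a_1$. Suppose that the image of the half-axis follows the spiral up to $p_k$ and then continues in the direction $a_k$. The half-plane $\{z:(z-p_k)\cdot a_k\le0\}$ contains the first $k$ edges, and its boundary has direction $a_{k+1}$. Its hyperbolic cut fixes those edges and, by (3), turns the remaining ray into the direction $a_{k+1}$. By induction, every finite initial part of the spiral is traced by a map in $\Lambda$.

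It suffices to treat a function $g$ with constant values $g_1,\ldots,g_r$ on disjoint compact intervals $J_1<\cdots<J_r$ that carry nearly all of $\mu$. Choose a spiral map $\Sigma$ and numbers $b_i$ with $|\Sigma(b_i)-g_i|<2\epsilon$. Then choose a spiral map $\Sigma'$ and numbers $t_1<\cdots<t_r$ such that the first coordinate of $\Sigma'(t_i)$ is $b_i$. Let $\pi(u,v)=(u,0)$, and let $h$ be an increasing piecewise linear bijection that maps each $J_i$ into a sufficiently small neighborhood of $t_i$. By continuity, $\Sigma\circ\pi\circ\Sigma'\circ h$ is within $3\epsilon$ of $g_i$ on $J_i$. □

We can now prove the approximation theorem.

**Theorem 2.** *Let $\mathbb A$ be a signed algebra and $W\ge\max\{n,m\}$. If $\mathbb A$ has zero divisors or $W\ge2$, then the networks of width $W$ are dense in $L^p(K,\mathbb A^m)$. In particular, networks with one tessarine neuron per layer are dense in $L^p(K,\mathbb T)$ for $K\subset\mathbb T$.*

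*Proof.* Put $D=dW$. Pad the input with zeros to obtain $\iota:K\to\mathbb A^W=\mathbb R^D$. By Lemmas 1 and 2, we can number the real coordinates so that every map in $\Lambda$ is realizable on coordinates $1$ and $2$, with coordinate $1$ an input coordinate.

Let $\mathcal C$ be the closure, under convergence in measure, of the maps $S\circ\iota$ with $S$ realizable. Composing an element of $\mathcal C$ with a realizable map gives another element of $\mathcal C$, by continuity. We use three operations on an element $(X_1,\ldots,X_D)\in\mathcal C$.

**(a)** *If $X_2=0$, we may replace $(X_1,X_2)$ by $g(X_1)$, for any Borel map $g:\mathbb R\to\mathbb R^2$.* This is Lemma 4, with $\mu$ the distribution of $X_1$.

**(b)** *If $(X_1,X_2)$ is bounded and has an absolutely continuous distribution, we may replace it by $(h(X_1,X_2),0)$, for any Borel function $h$.* Lemma 3 and absolute continuity give maps with $\Gamma_k(\Psi_k(X_1,X_2))\to(X_1,X_2)$ in measure. Apply $\Psi_k$ and then (a) with $g=(h\circ\Gamma_k,0)$. Passing to the limit proves the claim for continuous $h$. The general case follows because $h(X_1,X_2)$ is a limit in measure of continuous functions of $(X_1,X_2)$.

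**(c)** *If $X_{l'}=0$, we may replace $(X_l,X_{l'})$ by $(0,\gamma X_l)$, where $\gamma\ne0$ depends only on the pair of coordinates.* Using the cuts of Lemma 2, project onto the line $2u+v=0$ and then onto $u=0$. By (2), this gives $\gamma=2\varsigma/(4-\varsigma)$.

Fix a Borel map $h:\mathbb R^2\to\mathbb R$ that preserves Lebesgue measure, is invertible up to null sets, and is bounded on bounded sets. For example, match the unit squares with the unit intervals and interleave binary digits in each square.

Starting from $\iota$, apply (b) with this $h$ if coordinate $2$ is an input coordinate. Then move each remaining input coordinate to position $2$ by (c), and merge it into position $1$ by (b). At every stage, the nonzero coordinates are bounded, have an absolutely continuous joint distribution, and determine the input almost everywhere. We obtain $(X,0,\ldots,0)\in\mathcal C$, where the input is almost everywhere a Borel function of $X$.

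Let $f:K\to\mathbb A^m$ be bounded and measurable, and pad it with zeros. Its real coordinates can be written as $g_1(X),\ldots,g_D(X)$. For each $l\ge3$, apply (a) with $g(s)=(s,g_l(s)/\gamma)$ and move coordinate $2$ to position $l$ by (c). A last application of (a), with $g=(g_1,g_2)$, shows that $f\in\mathcal C$.

Clipping all coordinates to a fixed interval is realizable by (4). Hence $f$ is a limit in measure of networks that are uniformly bounded on $K$, and so it is their limit in $L^p$. Bounded functions are dense in $L^p$, which completes the proof. □

## 5. Quaternion-Valued Networks and the Minimum Width

Multiplication by a quaternion is a scalar multiple of an orthogonal map. The next theorem shows that this property alone prevents universality at width one. It therefore also applies to complex and octonion weights, and to two-sided quaternion weights $q\mapsto aqb$.

**Theorem 3.** *Let $B$ be the closed unit ball of $\mathbb R^d$. There is a constant $c_d>0$ with the following property. Let $\mathcal N:\mathbb R^d\to\mathbb R$ have the form (1), where the linear parts of $F_0,\ldots,F_{L-1}$ are scalar multiples of orthogonal $d\times d$ matrices and $F_L$ is any real affine function. Then, whatever the depth,*

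$$\int_B\big|\,|x|-\mathcal N(x)\big|\,dx\ge c_d. \tag{10}$$

*Proof.* By continuity, we may assume that the scalars are nonzero. Then $S_l=F_l\circ\cdots\circ F_0$ is a similarity for $l<L$, and

$$\mathcal N=(F_L\circ S_{L-1})\circ(S_{L-1}^{-1}\sigma S_{L-1})\circ\cdots\circ(S_0^{-1}\sigma S_0).$$

The map $\sigma$ is a composition of $d$ nearest-point projections onto closed half-spaces, and so is each of its conjugates above. Thus $\mathcal N$ applies such projections $\pi_1,\pi_2,\ldots$, onto half-spaces $H_1,H_2,\ldots$, followed by an affine function.

If every $H_j$ contains $\frac12B$, then $\mathcal N$ is affine on $\frac12B$. The integral in (10) is then at least the distance in $L^1(\frac12B)$ from $|x|$ to the affine functions, which is positive.

Otherwise, let $\{x\cdot\nu\le b\}$, with $|\nu|=1$ and $b<\frac12$, be the first half-space that does not contain $\frac12B$. Inserting the projection onto $\{x\cdot\nu\le\frac12\}$ just before it does not change $\mathcal N$. We may therefore assume that $H_1,\ldots,H_k$ contain $\frac12B$ and that $H_k=\{x\cdot\nu\le\frac12\}$.

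Put $P_0=B$ and $P_j=P_{j-1}\cap H_j$, and define

$$G(x)=\int_{|x|}^1|s-\mathcal N(x)|\,ds,\qquad x\in B.$$

Writing $dA$ for $(d-1)$-dimensional Hausdorff measure, we claim that, for $1\le j\le k$,

$$\int_{\partial P_j}G\,dA\le\int_{\partial P_{j-1}}G\,dA+\int_{P_{j-1}\setminus P_j}\big|\,|x|-\mathcal N(x)\big|\,dx. \tag{11}$$

The boundary $\partial P_j$ consists of $\partial P_{j-1}\cap H_j$ and the new face $Z=\partial H_j\cap\operatorname{int}P_{j-1}$. From $z\in Z$, follow the outer normal of $H_j$ until it meets $\partial P_{j-1}$ at a point $z^*\notin H_j$. The earlier projections fix the segment $[z,z^*]$, and $\pi_j$ collapses it to $z$. Hence $\mathcal N$ is constant on this segment. Differentiating $G$ along it gives

$$G(z)\le G(z^*)+\int_{[z,z^*]}\big|\,|x|-\mathcal N(x)\big|\,ds .$$

Integrate this inequality over $Z$. By Fubini's theorem, the last term contributes at most the volume integral in (11). The map $z\mapsto z^*$ has the $1$-Lipschitz inverse $\pi_j$, so

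$$\int_ZG(z^*)\,dA(z)\le\int_{\partial P_{j-1}\setminus H_j}G\,dA .$$

Adding the integral over $\partial P_{j-1}\cap H_j$ proves (11).

Since $G=0$ on $\partial B$, summing (11) yields

$$\int_B\big|\,|x|-\mathcal N(x)\big|\,dx\ge\int_{\partial P_k}G\,dA. \tag{12}$$

Whatever the value of $\mathcal N(x)$, we have $G(x)\ge(1-|x|)^2/4$. In particular, $G\ge1/64$ on $\frac34B$.

Every ray from the origin with unit direction $\xi$ satisfying $\xi\cdot\nu\ge\frac23$ meets $\partial P_k$ at a distance between $\frac12$ and $\frac34$. The nearest-point projection onto $\frac12B$ is $1$-Lipschitz. Hence the area of $\partial P_k\cap\frac34B$ is at least the area $A_d>0$ of the cap $\{\xi/2:|\xi|=1,\ \xi\cdot\nu\ge\frac23\}$. The right-hand side of (12) is therefore at least $A_d/64$. □

Theorems 2 and 3 determine the minimum width for every signed algebra.

**Corollary 1.** *For every signed algebra $\mathbb A$ and all $n,m\ge1$,*

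$$w_{\mathbb A}(n,m)=\begin{cases}\max\{n,m\},&\text{if }\mathbb A\text{ has zero divisors},\\ \max\{n,m,2\},&\text{otherwise.}\end{cases}$$

*In particular, $w_{\mathbb T}(1,1)=1$ and $w_{\mathbb H}(1,1)=2$.*

*Proof.* Theorem 2 gives the upper bounds. For the lower bounds, it is enough to rule out approximation of a bounded function in $L^1$. After a translation and a real dilation, we may assume that $K$ contains the unit ball.

The bound $W\ge\max\{n,m\}$ is the usual dimension argument [Cai 2023]. If $W<n$, each network is constant in some real direction. On the ball, $|x|^2$ has a positive distance from the functions that are constant in a given direction, and by symmetry this distance does not depend on the direction. If $W<m$, the range of each network lies in a real affine hyperplane. Such networks cannot approximate a function that takes each of $dm+1$ affinely independent values on a set of positive measure.

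It remains to exclude $W=n=m=1$ when $\mathbb A$ has no zero divisors. By Lemma 1, $\mathbb A$ is then $\mathbb R$, $\mathbb C$, or $\mathbb H$. Theorem 3 applies to the real part of every network of width one, so these networks cannot approximate $x\mapsto|x|$. □

## 6. Numerical Example

Let us illustrate the encoder of Lemma 3 with $N=40$, so that $\delta=0.1$. For a tessarine $t$, its coordinates are $x=t_0+t_2$ and $y=t_0-t_2$. We follow four points with the same height $y=6/7$, whose binary expansion is $0.110110110\ldots$

Take $x=0.3$. At levels $0,1,2,3$, the values $\ell_{I_k}(y)$ are $12/70$, $17/70$, $20/70$, and $26/70$. The last is the first to exceed $x$, so $\kappa=3$. Equation (5) gives $\eta_3=19/28$, and (8) generates the remaining digits. Table 1 lists the results for all four points.

**Table 1. Encoding four points of height $6/7$.**

| $x$ | $\kappa$ | First 15 digits of $y_N$ | $\rho$ | Decoded value $\delta s_\rho$ |
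|---|---|---|---|---|
| 0.3 | 3 | **11**0 100 100 010 000 | 2 | 0.2 |
| 0.5 | 6 | 110 **11**0 100 100 010 | 5 | 0.4 |
| 0.7 | 9 | 110 110 **11**0 100 100 | 8 | 0.6 |
| 0.9 | 12 | 110 110 110 **11**0 100 | 11 | 0.8 |

The last pair of consecutive ones is shown in bold. No later pair can occur, because $\rho\le\kappa+2$. In each case, the final height alone recovers $x$ with error $\delta$.

## 7. Concluding Remarks

We determined the minimum width of split ReLU networks for $L^p$ approximation over every signed algebra. With one input and one output, a single neuron per layer is enough exactly when the algebra has zero divisors. This gives a precise sense in which tessarines have the advantage over quaternions that [Carniello et al. 2021] anticipated, although its cause is the unit $\boldsymbol j$ with $\boldsymbol j^2=1$ rather than commutativity.

These results concern expressive power and say nothing about training. The encoder uses about $3\cdot2^N$ layers to reach a resolution of at best order $1/N$. We do not know whether exponential depth is necessary for chains of tessarine neurons. The proof of Theorem 3 also relies on the ReLU being a projection, so it leaves the corresponding question for the split sigmoid open.
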